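# The direction of a change and the accuracy of its estimated date under a generalised Ornstein–Uhlenbeck framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-reverting processes in economics and finance often switch from one regime to another and later switch back. This paper asks whether the two switches are equally easy to date. For independent observations they are. We show that for a generalised Ornstein–Uhlenbeck (OU) process they are not. For changes of fixed size, the limiting density of the maximum likelihood dating error, averaged over the season, has a peak exactly equal to a Kullback–Leibler rate computed under the regime being left. No estimator attains a higher peak. The peak is therefore always higher for the switch towards faster mean reversion than for its reverse. The usual likelihood-ratio calibration fails whenever the speed of reversion changes, and we give a correction with asymptotically exact coverage. The results account for a pattern in published simulations that had been attributed to the position of the change points.

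## 1. Introduction

We consider the dating of drift changes in the generalised OU process of Dehling et al. (2010), which solves

$$dX_t=\Big(\sum_{k=1}^p\mu_k\varphi_k(t)-aX_t\Big)dt+\sigma\,dW_t .\tag{1.1}$$

The functions $\varphi_k$ are periodic, $a>0$ is the speed of mean reversion, and $W$ is a standard Brownian motion. The choice $p=1$, $\varphi_1=1$ gives the classical OU process. Dehling et al. (2014) test for a change in (1.1). Chen, Mamon and Davison (2016) estimate several change points with errors of order $O_p(1)$.

The distribution of dating errors has been studied since Hinkley (1970). It is explicit for a change in the drift of Brownian motion (Ibragimov and Has'minskii, 1981) and in the mean of independent Gaussian observations (Fotopoulos et al., 2010). In the latter model, Chan (2023) shows that the best probability of finding the exact date is the Kullback–Leibler number times an overshoot correction. This is the closest precedent for our Propositions 4.1 and 4.2.

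For dependent data and fixed changes, the limit is described as the maximiser of a two-sided process with dependent increments (e.g., Ling, 2016). Explicit answers are usually obtained by letting the change shrink (Bai and Perron, 1998; Tonaki et al., 2021) or the noise vanish (Kutoyants, 1994). Similarly, the likelihood-ratio confidence sets of Siegmund (1988) were extended to time series under shrinking changes by Eo and Morley (2015). Fixed changes are handled by the bootstrap (e.g., Ng et al., 2026), or under exchangeability (Hore and Ramdas, 2026).

Our question comes from the simulations of Chen et al. (2016). With three change points, the middle one is dated much less accurately than the others. They explain this by its position, since both of its neighbours are unknown. In their design, however, the third change joins the same two regimes as the second, in the opposite order. So we ask: *is a change from $A$ to $B$ as easy to date as the change from $B$ to $A$?*

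Symmetry would be the natural guess. For independent observations, reading the sample backwards exchanges the two problems. The classical OU process is itself reversible, and the direction also disappears from the shrinking-change limit. Chong (2001) found a dependence on direction in autoregressions when one regime has a unit root, but here all regimes are mean-reverting.

We make three contributions, all for fixed changes and fixed noise. First, we compute the peak of the limiting error density and prove that it is optimal. Second, we show that the two speeds alone decide which direction has the higher peak. Third, we quantify the resulting failure of likelihood-ratio confidence sets and repair it.

Section 2 describes the problem, and Section 3 reduces it to a single change. Sections 4 and 5 treat accuracy and confidence sets. Section 6 gives an algorithm, Section 7 revisits the simulations, and Section 8 concludes. Proofs are in the appendices.

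## 2. Problem description

Write $\theta=(\mu_1,\dots,\mu_p,a)^\top$ and $v_t=(\varphi_1(t),\dots,\varphi_p(t),-X_t)^\top$, so that the drift in (1.1) is $\theta^\top v_t$. We observe $X$ continuously on $[0,T]$ from a fixed starting value, so $\sigma$ is known. The parameter equals $\theta^{(j)}$ on $(\tau^0_{j-1},\tau^0_j]$ for $j=1,\dots,m+1$, where $\tau^0_0=0$, $\tau^0_{m+1}=T$, and $m$ is known.

**Assumption 1.** For $j=1,\dots,m$, $\tau_j^0=\lfloor s_jT\rfloor+\omega_j$, where $0=s_0<s_1<\dots<s_{m+1}=1$ and the $\omega_j$ are fixed real numbers. The $\theta^{(j)}$ do not depend on $T$, consecutive ones differ, and all speeds are positive.

**Assumption 2.** The $\varphi_k$ are continuous, have period 1, and are linearly independent on every interval.

Both assumptions hold throughout. The number $\omega_j$ records the season of the $j$th change. Trigonometric bases satisfy Assumption 2.

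We study the continuous-record form of the maximum log-likelihood estimator of Chen et al. (2016). Fix $0<\epsilon<\min_j(s_j-s_{j-1})$. The estimates $\hat\tau_j,\hat\theta^{(j)}$ maximise

$$\frac1{\sigma^2}\sum_{j=1}^{m+1}\int_{\tau_{j-1}}^{\tau_j}\Big\{\theta^{(j)\top}v_t\,dX_t-\tfrac12(\theta^{(j)\top}v_t)^2dt\Big\}\tag{2.1}$$

over all parameters and all partitions whose segments have length at least $\epsilon T$.

## 3. Prior results and reduction to a single change

### 3.1. The periodic solution

For a fixed $\theta$, let $h$ be the periodic solution of $h'=\sum\mu_k\varphi_k-ah$. Equation (1.1) has a solution on the whole line, equal to $h$ plus a stationary centred OU process of variance $\sigma^2/(2a)$. Its pieces over successive periods, together with the increments of $W$, form a stationary ergodic sequence (cf. Dehling et al., 2010). Hence, almost surely as $|u|\to\infty$,

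$$\frac1u\int_0^u v_tv_t^\top dt\to\Sigma_\theta:=\int_0^1\mathrm E\,v_tv_t^\top dt,\qquad \int_0^uv_t\,dW_t=o(|u|),\qquad X_u^2=o(|u|).\tag{3.1}$$

The matrix $\Sigma_\theta$ is positive definite, by Assumption 2 and because $X_t$ has positive variance. Any other solution approaches this one exponentially fast, so it satisfies (3.1) as $u\to+\infty$.

### 3.2. The log-likelihood ratio

Fix distinct regimes $A$ and $B$, with parameters $\theta_A,\theta_B$, speeds $a,b$ and means $h_A,h_B$. Let $P_A,P_B$ be the laws of their periodic solutions. Let $P_\tau$ be the law of the process that follows $P_A$ up to time $\tau$ and obeys the equation of regime $B$ afterwards. Put $\mathcal F_t=\sigma(X_s:s\le t)$ and

$$\delta_t=\frac{(\theta_B-\theta_A)^\top v_t}{\sigma},\qquad \ell_t=\frac1\sigma\int_0^t\delta_s\Big\{dX_s-\tfrac12(\theta_A+\theta_B)^\top v_s\,ds\Big\}.\tag{3.2}$$

The Kullback–Leibler rate of $A$ relative to $B$ is

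$$K_{AB}=\frac12\int_0^1\mathrm E_A\delta_t^2\,dt=\frac{(\theta_B-\theta_A)^\top\Sigma_{\theta_A}(\theta_B-\theta_A)}{2\sigma^2},$$

and $K_{BA}$ is defined by exchanging the regimes. We use three facts.

**(F1)** By Girsanov's theorem, the $P_\tau$ are equivalent and $dP_u/dP_\tau=e^{\ell_\tau-\ell_u}$. Under $P_\tau$, $d\ell_t=\delta_t\,dW_t-\frac12\delta_t^2dt$ before $\tau$, and $d\ell_t=\delta_t\,dW_t+\frac12\delta_t^2dt$ after $\tau$.

**(F2)** By (3.1), $\ell_{-u}/u\to K_{AB}$ and $\ell_u/u\to K_{BA}$ as $u\to\infty$, $P_\tau$-almost surely.

**(F3)** Let $t\ge\tau$. Under $P_\tau$ and given $\mathcal F_t$, the process $(\ell_s-\ell_t)_{s\ge t}$ is a Brownian motion with drift $\frac12$, run on the strictly increasing, unbounded clock $\int_t^s\delta_u^2du$. Hence $\mathcal E_t=\ell_t-\inf_{s\ge t}\ell_s$ is standard exponential and independent of $\mathcal F_t$. The infimum is attained at exactly one point.

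Together these show that $\ell$ has a unique minimiser $\hat\tau$ on $\mathbb R$, whose law has no atoms. It is the maximum likelihood estimator in the family $(P_\tau)$.

### 3.3. The position of a change point is asymptotically irrelevant

The following reduction is of a familiar kind (cf. Bai and Perron, 1998; Ling, 2016). Let $\hat\ell^{(j)}$ be (3.2) computed from the data with $\hat\theta^{(j)},\hat\theta^{(j+1)}$.

**Proposition 3.1.** *As $T\to\infty$, the pairs $\big(\hat\tau_j-\tau_j^0,\ \hat\ell^{(j)}_{\tau_j^0}-\hat\ell^{(j)}_{\hat\tau_j}\big)$, $j=1,\dots,m$, converge jointly in distribution to independent limits. The $j$th limit has the law of $(\hat\tau-\tau,\ \ell_\tau-\ell_{\hat\tau})$ under $P_\tau$, with $\tau=\omega_j$, $\theta_A=\theta^{(j)}$ and $\theta_B=\theta^{(j+1)}$.*

*Proof:* See Appendix A.

We write $(\xi_{AB},R_{AB})$ for this limit when $\tau$ is uniform on $[0,1)$, that is, when the change is equally likely in every season. For the classical OU process the limit does not depend on $\tau$, and no averaging is involved.

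## 4. Accuracy of the estimated change points and its dependence on direction

### 4.1. The peak of the error density

**Proposition 4.1.** *The error $\xi_{AB}$ has a continuous density $f_{AB}$, and*

$$f_{AB}(0)=K_{AB},\qquad f_{AB}(u)<K_{AB}\quad\text{for }u\ne0 .$$

*Proof:* See Appendix B.

The estimator uses data from both sides of the change. Nevertheless, the peak involves only the matrix $\Sigma_{\theta_A}$ of the regime that is left. The next result shows that this is a feature of the problem and not of the estimator.

**Proposition 4.2.** *Fix $j$ and an integer $N\ge1$, and put $n=\lfloor s_jT\rfloor$. Let $A,B$ be regimes $j,j+1$, and let $P^{(t)}$ be the law of the data when the $j$th change is moved to $t$. Let $\tilde\tau$ be any estimator, possibly using the true drift parameters and the other change points. Then for every $r>0$,*

$$\limsup_{T\to\infty}\frac1N\int_n^{n+N}P^{(t)}(|\tilde\tau-t|\le r)\,dt\le2r\Big(K_{AB}+\frac{1+2\sqrt{2NK_{AB}}}{N}\Big).$$

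*Proof:* See Appendix B.

The right side tends to $2rK_{AB}$ as $N\to\infty$. For $\hat\tau_j$, the left side is $P(|\xi_{AB}|\le r)$, which is asymptotic to $2rK_{AB}$ as $r\downarrow0$. Thus $K_{AB}$ is the best attainable peak.

### 4.2. Which direction is easier

Let $D=h_B-h_A$, and let $\|\cdot\|$ denote the norm of $L^2[0,1]$.

**Corollary 4.1.** *We have*

$$K_{AB}=\frac{\|D'\|^2+b^2\|D\|^2}{2\sigma^2}+\frac{(b-a)^2}{4a},\tag{4.1}$$

$$f_{AB}(0)-f_{BA}(0)=(b-a)\Big\{\frac{(a+b)\|D\|^2}{2\sigma^2}+\frac{(b-a)^2}{4ab}\Big\}.$$

*Hence $f_{AB}(0)>f_{BA}(0)$ if and only if $a<b$, whatever the two seasonal means. For the classical OU process with $a<b$, the ratio $K_{AB}/K_{BA}$ lies between $b/a$ and $(b/a)^2$.*

*Proof:* See Appendix B.

The mechanism is easiest to see in the classical case. At the moment of the change, the process is distributed according to the old regime. The two drifts agree at one level, and the slow regime is both more dispersed and centred further from that level. So the drift typically jumps by more when the slow regime is left.

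### 4.3. Beyond the peak

For the classical process, $1/K_{AB}$ is the scale of the entire error distribution, uniformly in the parameters. Let $\rho_{AB}(t)=\int\sqrt{dP_0\,dP_t}$ be the Hellinger affinity between two dates at distance $t$.

**Proposition 4.3.** *For the classical OU process and all parameter values:*

*(i) for every $x>0$, $P(K_{AB}|\xi_{AB}|\le x)\le2x$ and $P(K_{AB}|\xi_{AB}|>x)\le8x^{-1/15}$;*

*(ii) if $a<b$, then $\rho_{AB}(t)<\rho_{BA}(t)$ for every $t>0$.*

*Proof:* See Appendix B.

The tail bound in (i) is crude, but it is free of parameters. It shows that the ratio of the $\alpha$-quantiles of $|\xi_{BA}|$ and $|\xi_{AB}|$ equals $K_{AB}/K_{BA}$ up to a factor bounded in terms of $\alpha$ alone. In particular, one direction can be arbitrarily harder than the other. Part (ii) says that any two dates are further apart in Hellinger distance when reversion speeds up.

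## 5. Confidence sets for the change points

The likelihood-ratio set $\{t:\ell_t-\ell_{\hat\tau}\le y\}$ has coverage $P(R_{AB}\le y)$. The usual calibration takes this probability to be $(1-e^{-y})^2$, which is exact for Brownian motion (Siegmund, 1988).

**Proposition 5.1.** *(i) We have*

$$\lim_{z\to\infty}\frac1z\int_0^ze^yP(R_{AB}>y)\,dy=1+\frac{K_{AB}}{K_{BA}}.$$

*The identity $P(R_{AB}\le y)=(1-e^{-y})^2$ holds for all $y>0$ if and only if $a=b$.*

*(ii) Suppose that only the speed changes, so that $h_A=h_B$. If $a<b$, then $P(R_{AB}\le y)\le(1-e^{-y})^2$ for every $y>0$, and $P(\xi_{AB}<0)>\frac12$. If $a>b$, both inequalities are reversed.*

*Proof:* See Appendix C.

The usual calibration would give the limit 2 in (i). Averaged over high confidence levels, the true error probability is therefore $(1+K_{AB}/K_{BA})/2$ times the nominal one. This factor can be arbitrarily large.

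The calibration fails because the likelihood ratio is a martingale to the right of $\tau$ but not, in general, to the left. To restore the martingale property there, define

$$\ell_t^*=\ell_t+\frac{b\,(X_t-h_B(t))^2-a\,(X_t-h_A(t))^2}{\sigma^2}.\tag{5.1}$$

**Proposition 5.2.** *For every pair of distinct regimes and every $\tau$, the variables*

$$\ell_\tau-\inf_{t\ge\tau}\ell_t\qquad\text{and}\qquad\ell^*_\tau-\inf_{t\le\tau}\ell^*_t$$

*are independent and standard exponential under $P_\tau$.*

*Proof:* See Appendix C.

## 6. Computing algorithm

Proposition 5.2 gives confidence sets that need no resampling.

**Algorithm 1**

*Step 1:* Maximise (2.1), and put $J_j=[\hat\tau_j-\sqrt T,\hat\tau_j+\sqrt T]\cap[0,T]$.

*Step 2:* On $J_j$, compute $\hat\ell$ and $\hat\ell^*$ from (3.2) and (5.1), using $\hat\theta^{(j)}$ and $\hat\theta^{(j+1)}$. If either fitted speed is not positive, return $C_j=J_j$.

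*Step 3:* Otherwise, return

$$C_j=\Big\{t\in J_j:\ \hat\ell_t-\min_{s\in J_j,\,s\ge t}\hat\ell_s\le y,\quad \hat\ell^*_t-\min_{s\in J_j,\,s\le t}\hat\ell^*_s\le y\Big\}.$$

Step 3 takes one backward and one forward pass through the window.

**Corollary 6.1.** *For every $y>0$ and every choice of the $\omega_j$,*

$$P(\tau_j^0\in C_j)\to(1-e^{-y})^2,\qquad P(\tau_j^0\in C_j\text{ for all }j)\to(1-e^{-y})^{2m}.$$

*Moreover, $C_j$ lies within distance $O_p(1)$ of $\tau_j^0$.*

*Proof:* See Appendix C.

## 7. Numerical demonstration

We compare (4.1) with Tables 2–5 of Chen et al. (2016). No new simulation is involved. Their Case 1 alternates between a slow regime $(\mu,a)=(0.08,0.5)$ and a fast regime $(2.5,1)$, so that $\|D\|=2.34$. Their Case 2 adds a rapidly oscillating term, for which $\|D'\|\approx1.18$. Since $\sigma$ is not reported, we omit the last term of (4.1), which adds at most $\sigma^2/4$ to $2\sigma^2K$.

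The table gives the widths of their empirical 95% intervals for $\hat\tau_j/T$, for the likelihood method with $T=20$.

| Case | Change | Position | $2\sigma^2K$ | Width | Product |
|---|---|---|---|---|---|
| 1 | fast to slow | middle of three | 1.37 | 0.036 | 0.049 |
| 1 | fast to slow | last of two | 1.37 | 0.034 | 0.047 |
| 1 | slow to fast | last of three | 5.48 | 0.009 | 0.049 |
| 2 | fast to slow | middle of three | 2.76 | 0.018 | 0.050 |
| 2 | fast to slow | last of two | 2.76 | 0.017 | 0.047 |
| 2 | slow to fast | last of three | 6.87 | 0.008 | 0.055 |

Moving a change from the middle to the last position hardly alters the width. Reversing it alters the width by a factor of up to four, and all six widths are close to proportional to $1/K$. The contrast is weaker at $T=5$ and $T=10$, where the regimes are too short to approach equilibrium. The comparison is only an illustration, since those simulations are discrete and our results are asymptotic.

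## 8. Conclusion

In a generalised OU process, the limiting accuracy of an estimated change point depends on the order of the two adjacent regimes and not on its position. The optimal peak of the error density is exactly $K_{AB}$, which is larger when mean reversion speeds up. The same asymmetry distorts likelihood-ratio confidence sets, and (5.1) removes the distortion.

We have not proved that $P(|\xi_{AB}|\le r)\ge P(|\xi_{BA}|\le r)$ for every $r$ when $a<b$. Our results give this for small $r$ and, in the classical case, compare all quantiles up to constant factors.

## Appendix A. Proof of Proposition 3.1

*Consistency.* Extend $W$ to a two-sided Brownian motion. Let $\vartheta^0(t)$ and $\hat\vartheta(t)$ be the true and fitted parameters at time $t$. On each regime, $X$ differs from the periodic solution by an exponentially decaying term whose coefficient is bounded in $L^2$. By (3.1) and Doob's inequality,

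$$\sup_{t\le T}\Big|\int_0^t(v_sv_s^\top-\Sigma_{\vartheta^0(s)})\,ds\Big|=o_p(T),\qquad\sup_{t\le T}\Big|\int_0^tv_s\,dW_s\Big|=O_p(\sqrt T).$$

Let $\lambda>0$ be the least eigenvalue among the $\Sigma_{\theta^{(j)}}$. Uniformly over admissible segments, $\int vv^\top dt$ has least eigenvalue at least $(\lambda\epsilon-o_p(1))T$, and $\int v\,dX=O_p(T)$. Hence $\hat\theta^{(j)}=O_p(1)$.

The difference $e=\hat\vartheta-\vartheta^0$ is a step function with at most $2m+1$ pieces. Comparing (2.1) at the estimate and at the truth gives

$$0\ge\int_0^T(e^\top v)^2dt-2\sigma\int_0^Te^\top v\,dW\ge\lambda\int_0^T|e|^2dt-o_p(T),$$

where the stochastic integral is evaluated piece by piece.

Take any $\eta>0$ with $3\eta<\min_j(s_j-s_{j-1})-\epsilon$, and put $I_j=[\tau_j^0-\eta T,\tau_j^0+\eta T]$. If $I_j$ contains no estimated change point, then $\int|e|^2dt\ge\frac12\eta T|\theta^{(j+1)}-\theta^{(j)}|^2$. So, with probability tending to one, each of these $m$ disjoint intervals contains exactly one. It follows that $\hat\tau_j/T\to s_j$ and $\hat\theta^{(j)}\to\theta^{(j)}$ in probability.

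*Local approximation.* Let $X^{[j]}$ be the process with law $P_{\tau_j^0}$ for regimes $j,j+1$, driven by $W$. On $I_j$, the difference $X-X^{[j]}$ and its derivative are exponentially small in $T$, in $L^2$.

Consider the quantities $\int_{\tau_j^0}^tv\,dX$, $\int_{\tau_j^0}^tvv^\top ds$ and $X_t^2$. Replacing $X$ by $X^{[j]}$ changes them by $o_p(1)$, uniformly on $I_j$. For $X^{[j]}$ they are $O_p(1)(1+|t-\tau_j^0|)$ uniformly in $t$, by (3.1). The increments of (3.2) are linear in the first two quantities, with coefficients continuous in the parameters. Therefore

$$\sup_{t\in I_j}\frac{\big|(\hat\ell^{(j)}_t-\hat\ell^{(j)}_{\tau_j^0})-(\ell_t-\ell_{\tau_j^0})\big|}{1+|t-\tau_j^0|}\xrightarrow{\;p\;}0,\tag{A.1}$$

where $\ell$ is computed from $X^{[j]}$ and the true parameters. The same holds for $\ell^*$, because $h$ depends continuously on $\theta$ in the uniform norm.

With probability tending to one, $\hat\tau_j$ minimises $\hat\ell^{(j)}$ on $I_j$, since moving $\tau_j$ alone within $I_j$ is admissible in (2.1). The process $\ell_{\tau_j^0+\cdot}-\ell_{\tau_j^0}$ has a law free of $T$. It is continuous, grows linearly in both directions, and has a unique minimiser. By (A.1), the minimisers and minima of the two centred processes differ by $o_p(1)$.

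*Independence.* The processes $X^{[j]}_{\tau_j^0+\cdot}$ are jointly Gaussian. Their individual laws are free of $T$, and their cross-covariances tend to zero. Any measurable functional of one of them can be approximated in probability, uniformly in $T$, by a continuous function of finitely many coordinates. Such functionals are thus asymptotically independent across $j$. ∎

## Appendix B. Proofs of the results in Section 4

Write $K=K_{AB}$ and

$$\underline\ell_t=\inf_{s\le t}\ell_s,\qquad Y_t=\ell_t-\underline\ell_t,\qquad\Lambda_t=\underline\ell_0-\underline\ell_t .$$

Here $Y$ is the CUSUM statistic, whose link with Kullback–Leibler information for continuous paths is familiar in sequential detection (Moustakides, 2004). The process $\Lambda$ is continuous and increases only when $Y=0$.

Under $P_A$, the variables $Y_0$ and $Y_1$ have the same law. Their difference $Y_1-Y_0=\ell_1-\ell_0+\Lambda_1$ is integrable, because $0\le\Lambda_1\le\sup_{[0,1]}|\ell_t-\ell_0|$. Dominated convergence applied to $Y_1\wedge n-Y_0\wedge n$ shows that this difference has mean zero. Hence

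$$\mathrm E_A\Lambda_1=K.\tag{B.1}$$

**Lemma B.1.** *Let $e^{\ell_t-\ell_0}$, $0\le t\le N$, be a continuous martingale, and let $k\le\ell_0$ be $\mathcal F_0$-measurable. Put $\Lambda=(k-\min_{[0,N]}\ell)^+$ and $Y=\ell_N-k+\Lambda$. Then $\mathrm E[e^Y-1;\,\Lambda>0]=\mathrm E\Lambda$.*

*Proof.* For $y>0$, the process $\ell$ reaches $k-y$ by time $N$ exactly when $\Lambda\ge y$. Optional stopping at that hitting time gives

$$\mathrm E[e^{Y-\Lambda+y};\,\Lambda\ge y]=P(\Lambda\ge y).$$

Integrating over $y>0$ gives $\mathrm E[e^Y-e^{Y-\Lambda};\,\Lambda>0]=\mathrm E\Lambda$. Letting $y\downarrow0$ gives $\mathrm E[e^{Y-\Lambda};\,\Lambda>0]=P(\Lambda>0)$. Add the two identities. ∎

**Lemma B.2.** *If $G$ is a Gaussian element of a separable Hilbert space and $\lambda>0$, then $\mathrm Ee^{-\lambda\|G\|^2}\le(1+2\lambda\,\mathrm E\|G\|^2)^{-1/2}$.*

*Proof.* For a real Gaussian variable with mean $\mu$ and variance $s$, the left side is $(1+2\lambda s)^{-1/2}\exp\{-\lambda\mu^2/(1+2\lambda s)\}$. The claim then follows from $e^{-z}\le(1+2z)^{-1/2}$. In general, diagonalise the covariance and use $\prod(1+z_i)\ge1+\sum z_i$. ∎

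**Proof of Proposition 4.1.** We combine a change of measure with a shift, a device used for Pickands-type constants by Dieker and Yakir (2014).

By (F1), the $\sigma$-finite measure $\hat P=e^{\ell_\tau-\ell_{\hat\tau}}P_\tau$ does not depend on $\tau$. It is therefore invariant under integer shifts of time. For measurable $g\ge0$,

$$\mathrm Eg(\xi_{AB})=\sum_{n\in\mathbb Z}\hat{\mathrm E}\Big[\int_0^1e^{\ell_{\hat\tau}-\ell_\tau}g(\hat\tau-\tau)\,d\tau;\ n\le\hat\tau<n+1\Big].$$

Shift the $n$th term by $n$. Its event becomes $\{0\le\hat\tau<1\}$ and its range of integration becomes $[-n,1-n)$. Summing over $n$ shows that $\xi_{AB}$ has density

$$f_{AB}(u)=\hat{\mathrm E}\big[e^{\ell_{\hat\tau}-\ell_{\hat\tau-u}};\ 0\le\hat\tau<1\big].\tag{B.2}$$

To compute $f_{AB}(0)=\hat P(0\le\hat\tau<1)$, represent $\hat P$ with $\tau=1$. Up to a null set, the event is $\{\Lambda_1>0,\ \mathcal E_1<Y_1\}$, and on it $\ell_1-\ell_{\hat\tau}=Y_1$. By (F3), Lemma B.1 with $k=\underline\ell_0$, and (B.1),

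$$f_{AB}(0)=\mathrm E_A\big[e^{Y_1}(1-e^{-Y_1});\ \Lambda_1>0\big]=\mathrm E_A\Lambda_1=K .$$

So (B.2) is an integral against a finite measure of mass $K$. The integrand is continuous in $u$ and is less than one for $u\ne0$. Dominated convergence completes the proof. ∎

**Proof of Proposition 4.2.** Work under $P^{(n+N)}$, with $T$ large. Apply Lemma B.1 on $[n,n+N]$ with $k=\ell_n$. Here $\Lambda>0$ almost surely, since $\ell$ is a time-changed Brownian motion with drift. Thus $\mathrm Ee^Y=1+\mathrm E\Lambda$. As $dP^{(t)}/dP^{(n+N)}=e^{\ell_{n+N}-\ell_t}\le e^Y$,

$$\int_n^{n+N}P^{(t)}(|\tilde\tau-t|\le r)\,dt\le2r\,\mathrm Ee^Y=2r(1+\mathrm E\Lambda).$$

Let $V=\mathrm E\int_n^{n+N}\delta_t^2dt$. Doob's inequality gives $\mathrm E\Lambda\le V/2+2\sqrt V$, and $V\to2NK$ as $T\to\infty$. ∎

**Proof of Corollary 4.1.** The drift of regime $A$ is $h_A'-a(x-h_A)$, and similarly for $B$. Hence

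$$\sigma\delta_t=D'(t)+bD(t)-(b-a)(X_t-h_A(t)).$$

Under $P_A$, the variable $X_t-h_A(t)$ is centred with variance $\sigma^2/(2a)$. Periodicity gives $\int_0^1DD'\,dt=0$, and (4.1) follows. Exchanging the regimes and subtracting gives the difference of the peaks. In the classical case $D'=0$, so the two terms of $K_{AB}$ are $(b/a)^2$ and $b/a$ times those of $K_{BA}$. ∎

**Proof of Proposition 4.3.** Write $\rho=\rho_{AB}$ and $\kappa=(a+b)/2$. Let $M$ denote the dynamics with parameter $(\theta_A+\theta_B)/2$, with $X_0$ distributed as under $P_A$. By Girsanov's theorem and Lemma B.2,

$$\rho(t)=\mathrm E_M\exp\Big(-\frac18\int_0^t\delta_s^2ds\Big)\le\Big(1+\frac14\int_0^t\mathrm E_M\delta_s^2\,ds\Big)^{-1/2}.\tag{B.3}$$

If $a\ne b$, an affine change of the state variable makes $\sigma=1$ and the drifts $\mu-ax$ and $\mu-bx$, with a common $\mu\ge0$. Then $\delta_t=-(b-a)X_t$, and $M$ has drift $\mu-\kappa x$.

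*Part (i).* The first inequality follows from Proposition 4.1. We prove the second in three steps.

*Step 1: the tail of $Y_0$.* Apply Itô's formula to $e^{-\lambda Y_t}$ on $[0,1]$ under $P_A$. Stationarity and (B.1) give

$$\tfrac12\lambda(1+\lambda)\,\mathrm E_A[\delta_0^2e^{-\lambda Y_0}]=\lambda K,\qquad\lambda>0.$$

By uniqueness of Laplace transforms, $\mathrm E_A[\delta_0^2;\,Y_0>y]=2Ke^{-y}$. Since $\delta_0$ is Gaussian with second moment $2K$, Markov's inequality and Lemma B.2 give $P_A(\delta_0^2\le2K\eta)\le e(1+2/\eta)^{-1/2}\le2\sqrt\eta$. With $\eta=e^{-2y/3}$,

$$P_A(Y_0>y)\le2\sqrt\eta+e^{-y}/\eta=3e^{-y/3}.$$

*Step 2: the error in terms of $\rho$.* By (F3),

$$P(\xi_{AB}>t)\le\mathrm E_0\min(1,e^{\ell_0-\ell_t})\le\rho(t).$$

On the other side, Step 1 and Markov's inequality give

$$P(\xi_{AB}<-t)=P_t(\hat\tau<0)\le P_t(\ell_0-\ell_t\le Y_0)\le3e^{-y/3}+e^{y/2}\rho(t).$$

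Choosing $e^{-y}=\rho(t)^{6/5}$ yields $P(|\xi_{AB}|>t)\le5\rho(t)^{2/5}$.

*Step 3: a uniform bound on $\rho$.* Put $q=a/\kappa$. Under $M$, the mean of $\delta_s$ is that of $\delta_0$ multiplied by $e^{-\kappa s}+q(1-e^{-\kappa s})$. Its variance is that of $\delta_0$ multiplied by $e^{-2\kappa s}+q(1-e^{-2\kappa s})$. Both statements are trivial if $a=b$. Thus

$$\mathrm E_M\delta_s^2\ge2K\max\{e^{-2\kappa s},\ \min(q,1)^2\}.$$

We may assume $x\ge1$. Put $V=\int_0^{x/K}\mathrm E_M\delta_s^2\,ds$. If $q\ge x^{-1/3}/2$, then $V\ge x^{1/3}/2$. Otherwise $q<1/2$, so $b-a\ge\kappa$, and (4.1) gives $\kappa/K\le4q<2x^{-1/3}$. In that case

$$V\ge\int_0^x2\exp(-4x^{-1/3}z)\,dz\ge\tfrac49x^{1/3}.$$

In both cases (B.3) gives $\rho(x/K)\le3x^{-1/6}$. Step 2 and $5\cdot3^{2/5}<8$ prove (i).

*Part (ii).* Let $H_t(x)$ be the expectation in (B.3) given $X_0=x$. It is the same for both directions. By the Feynman–Kac formula, $H_t(x)=C_t\exp(-F_tx^2-2G_tx)$, where $F_0=G_0=0$ and

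$$F'=(b-a)^2/8-2\kappa F-2F^2,\qquad G'=\mu F-(2F+\kappa)G .$$

Hence $F_t>0$ and $0\le G_t\le\mu/2$. The stationary density at speed $z$ is proportional to $\exp(-zx^2+2\mu x)$. The integral of $H_t$ against it is

$$C_t\sqrt{\frac z{z+F_t}}\,\exp\Big\{\frac{(\mu-G_t)^2}{z+F_t}-\frac{\mu^2}z\Big\}.$$

The square root increases strictly in $z$, and the exponent is nondecreasing. The values at $z=a$ and $z=b$ are $\rho_{AB}(t)$ and $\rho_{BA}(t)$. ∎

## Appendix C. Proofs of the results in Sections 5 and 6

**Proof of Proposition 5.1.** Let $Y$ have the law of $Y_\tau$ under $P_A$, with $\tau$ uniform on $[0,1)$. Since $\ell_\tau-\ell_{\hat\tau}=\max(Y_\tau,\mathcal E_\tau)$, (F3) gives

$$P(R_{AB}\le y)=(1-e^{-y})P(Y\le y),\qquad P(\xi_{AB}>0)=\mathrm Ee^{-Y}.\tag{C.1}$$

*Part (i).* Let $0<\varepsilon\le\frac12$ and $\lambda=1-\varepsilon$. On the support of $d\Lambda$ we have $\ell_s=\underline\ell_s$, and $\underline\ell_s\to\infty$ as $s\to-\infty$. Therefore

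$$e^{\lambda Y_t}=\lambda\int_{-\infty}^te^{\lambda(\ell_t-\ell_s)}\,d\Lambda_s .$$

Integrate over $t\in[0,1)$ and take $\mathrm E_A$. Invariance under integer shifts lets us replace the region $\{0\le t<1,\ s\le t\}$ by $\{0\le s<1,\ t\ge s\}$. The strong Markov property and Girsanov's theorem then give

$$\varepsilon\,\mathrm Ee^{\lambda Y}=\lambda\,\mathrm E_A\int_0^1\Psi_\varepsilon(s,X_s)\,d\Lambda_s,\qquad\Psi_\varepsilon(s,x)=\int_0^\infty\mathrm E^B_{s,x}\,e^{-\varepsilon(\ell_{s+z/\varepsilon}-\ell_s)}\,dz .$$

Here $\mathrm E^B_{s,x}$ refers to regime $B$ started from $x$ at time $s$.

As $\varepsilon\downarrow0$, the exponential inside $\Psi_\varepsilon$ tends almost surely to $e^{-zK_{BA}}$. Its second moment is at most one by Jensen's inequality, so its mean has the same limit.

For domination, put $\bar\rho=\sup_{s,x}\mathrm E^B_{s,x}e^{-(\ell_{s+1}-\ell_s)/2}$. The argument for (B.3) applies from any $(s,x)$ and shows that $\bar\rho<1$. Indeed, if $a\ne b$, then $\int_s^{s+1}\operatorname{Var}_M\delta_t\,dt$ is a positive constant. If $a=b$, then $\int_s^{s+1}\delta_t^2dt$ is a positive constant. By the Markov property and Jensen's inequality, the integrand of $\Psi_\varepsilon$ is at most $\bar\rho^{\,2\varepsilon\lfloor z/\varepsilon\rfloor}\le\bar\rho^{\,2z-1}$.

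Thus $\Psi_\varepsilon\to1/K_{BA}$ boundedly. By (B.1),

$$\varepsilon\int_0^\infty e^{-\varepsilon y}\,e^yP(Y>y)\,dy=\frac\varepsilon\lambda\big(\mathrm Ee^{\lambda Y}-1\big)\to\frac{K_{AB}}{K_{BA}}.$$

Karamata's Tauberian theorem states that a nonnegative function with a finite Abel limit has the same Cesàro limit. Together with (C.1), this proves the displayed limit in (i).

If $a\ne b$, that limit differs from 2 by Corollary 4.1. If $a=b$, then $\delta$ is deterministic. So $\ell_\tau-\ell_{\tau-u}$ is a time-changed Brownian motion with drift $-\frac12$, and $Y$ is standard exponential.

*Part (ii).* Put $c=b-a$ and $U=(X-h_A)/\sigma$. Under $P_A$ we have $dU=-aU\,dt+dW$ and $\delta=-cU$, and $(U_t,Y_t)$ is stationary and ergodic. Let $P',\mathrm E'$ denote conditioning on $\mathcal F_0$.

Let $\gamma$ be the inverse of $t\mapsto\int_0^tU_s^2ds$. Then $\beta_s=\int_0^{\gamma_s}U\,dW$ is a Brownian motion under $P'$. With $\zeta_s=U_{\gamma_s}^2$, Itô's formula gives

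$$\zeta_s=\zeta_0+2\beta_s-2as+\gamma_s,\qquad\gamma_s=\int_0^s\frac{dz}{\zeta_z},\qquad\ell_{\gamma_s}=-c\beta_s-\frac{c^2s}2 .\tag{C.2}$$

Suppose that $\tilde\zeta$ solves the same equation from $\zeta_0$, with a path $\tilde\beta$ such that $\tilde\beta-\beta$ is nondecreasing. On any interval where $\zeta>\tilde\zeta$, the difference $\zeta-\tilde\zeta$ is nonincreasing. Hence $\zeta\le\tilde\zeta$ everywhere. In particular, $\zeta$ is a function of $\beta$, and $1/\zeta_s$ decreases when the increments of $\beta$ increase. If $c>0$, so does

$$Y_{\gamma_s}=\max\Big\{Y_0+\ell_{\gamma_s},\ \max_{z\le s}(\ell_{\gamma_s}-\ell_{\gamma_z})\Big\}.$$

Two bounded functionals that decrease in this sense have nonnegative covariance (cf. Barbato, 2005). To see this, condition on the dyadic increments of $\beta$, apply Harris's inequality for independent variables, and refine the partition. Truncating $1/\zeta_s$ and passing to the limit, we obtain for $c>0$

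$$\mathrm E'\int_0^{\gamma_S}\mathbf 1\{Y_t>y\}\,dt=\int_0^S\mathrm E'\Big[\frac{\mathbf 1\{Y_{\gamma_s}>y\}}{\zeta_s}\Big]ds\ \ge\ \int_0^SP'(Y_{\gamma_s}>y)\,\mathrm E'\Big[\frac1{\zeta_s}\Big]ds.\tag{C.3}$$

Itô's formula for $U^4$ and Fatou's lemma give $\mathrm E'\zeta_S^2\le\zeta_0^2+6S$. So $\gamma_S/S\to2a$ in $L^1(P')$, by (C.2). By the ergodic theorem, the left side of (C.3), divided by $S$, tends to $2aP(Y>y)$.

The process $Y_{\gamma_s}$ is a reflected Brownian motion with drift $-c^2/2$ and variance $c^2$, so $P'(Y_{\gamma_s}>y)\to e^{-y}$. Hence the right side of (C.3), divided by $S$, tends to $2ae^{-y}$.

Thus $P(Y>y)\ge e^{-y}$ for all $y$. By part (i), $Y$ is not standard exponential, so $\mathrm Ee^{-Y}<\frac12$. Now apply (C.1). If $c<0$, then $Y_{\gamma_s}$ increases with the increments of $\beta$, which reverses (C.3) and both conclusions. ∎

**Proof of Proposition 5.2.** The first variable is $\mathcal E_\tau$. By (F3), it is standard exponential and independent of the second, which is $\mathcal F_\tau$-measurable.

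Let $w_t$ be the ratio of the $N(h_B(t),\sigma^2/2b)$ density to the $N(h_A(t),\sigma^2/2a)$ density, evaluated at $X_t$. Then $\ell_t^*=\ell_t-\log w_t$ up to a constant. On $\mathcal G_u=\sigma(X_t:\tau-u\le t\le\tau)$,

$$\frac{dP_B}{dP_A}=w_{\tau-u}\,e^{\ell_\tau-\ell_{\tau-u}}=w_\tau\,e^{\ell^*_\tau-\ell^*_{\tau-u}} .$$

Since $w_\tau$ is $\mathcal G_0$-measurable, $Z_u=e^{\ell^*_\tau-\ell^*_{\tau-u}}$ is a continuous positive $(\mathcal G_u)$-martingale under $P_A$, with $Z_0=1$. By (F2) and (3.1), $Z_u\to0$. Stopping $Z$ at level $e^y$ gives $P_A(\sup_uZ_u\ge e^y)=e^{-y}$. Finally, $P_\tau=P_A$ on $\mathcal F_\tau$. ∎

**Proof of Corollary 6.1.** With probability tending to one, the fitted speeds are positive and

$$[\tau_j^0-\sqrt T/2,\ \tau_j^0+\sqrt T/2]\subset J_j\subset I_j .$$

Both $\ell$ and $\ell^*$ grow linearly in both directions. By (A.1) and its version for $\ell^*$, the two statistics of Step 3 at $t=\tau_j^0$ differ by $o_p(1)$ from the variables of Proposition 5.2 computed from $X^{[j]}$. These have continuous laws and are asymptotically independent across $j$, as shown in Appendix A. This proves both coverage statements.

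Now let $t\in C_j$. If $t<\tau_j^0$, then $\hat\ell_t-\hat\ell_{\tau_j^0}\le y$. If $t>\tau_j^0$, then $\hat\ell^*_t-\hat\ell^*_{\tau_j^0}\le y$. Linear growth and (A.1) confine all such $t$ to within $O_p(1)$ of $\tau_j^0$. ∎
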